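# Log-Free Learning Curves for Perceptrons with Noisy Labels and Incorrect Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a perceptron in $\mathbb R^d$ whose labels pass through a known noisy link, such as the logistic or probit link. For noiseless labels and a correct prior, Haussler, Kearns and Schapire showed that a draw from the posterior has expected error at most $2d/n$, whatever the prior and the input distribution. With noisy labels, the known bounds of this generality have an extra factor $\log(n/d)$.

We determine exactly the links for which this factor can be removed. They include every link with a concave log-likelihood. For these links we construct an estimator with squared Hellinger loss $O((d+\log(1/\delta))/n)$, with no assumption on the inputs or on the true weights, and we show that it is robust to misspecification. It follows that posterior sampling has learning curve $O((d+\mathrm{KL})/n)$, where $\mathrm{KL}$ is the divergence between the true and the assumed prior. For every other link, no learner has a uniform $O(1/n)$ learning curve, even in dimension three and with a correct prior.

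## 1 Introduction

We consider a learner that observes i.i.d. examples $S=((X_1,Y_1),\dots,(X_n,Y_n))$. The inputs follow an unknown distribution $D$ on $\mathbb R^d$, and the labels take values in $\{0,1\}$, with regression function $p^\star(x)=\mathbb P[Y=1\mid X=x]$. A *link* is a nondecreasing, right-continuous function $\sigma:\mathbb R\to[0,1]$. It defines the model
$$p_\theta(x)=\sigma(\langle\theta,x\rangle),\qquad \theta\in\mathbb R^d .$$
A step from $0$ to $1$ gives noiseless halfspaces, and a step from $\epsilon$ to $1-\epsilon$ gives random label flips. The logistic and Gaussian distribution functions give logistic and probit regression.

We compare predictors by the squared Hellinger distance
$$H^2(p,p')=\int \mathsf h^2(p(x),p'(x))\,D(dx),\qquad \mathsf h^2(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)} .$$
For $\{0,1\}$-valued predictors this is the probability of disagreement. In general, $2H^2$ bounds the mean squared difference of the predicted probabilities.

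**Bayesian learning curves.** Suppose that $p^\star=p_\theta$, with $\theta$ drawn from a distribution $\Pi^\star$. The learner uses a prior $\Pi$ and forms the posterior $\Pi_S$. The *Gibbs learner* predicts with $p_{\theta'}$, where $\theta'\sim\Pi_S$, and its *learning curve* is $\mathbb E\,H^2(p_{\theta'},p_\theta)$ as a function of $n$. The prior is *correct* if $\Pi=\Pi^\star$.

For noiseless labels and a correct prior, Haussler, Kearns and Schapire (1994) proved that
$$\mathbb E\,H^2(p_{\theta'},p_\theta)\le \frac{2d}{n}. \tag{1}$$
This holds for every prior and every input distribution, and for any class of VC dimension $d$. The proof uses the density of the one-inclusion graph, which requires noiseless labels. When the prior is incorrect, their bound on the error at time $n$ acquires a logarithmic factor.

For noisy labels, the best distribution-free result that we know is due to Baraud and Chen (2024). With probability at least $1-\delta$, their estimator satisfies
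$$H^2(p_{\hat\theta},p^\star)\lesssim \inf_\theta H^2(p_\theta,p^\star)+\frac{d\log(e+n/d)+\log(1/\delta)}{n}. \tag{2}$$
The logarithm has been removed for logistic regression under further assumptions. Mourtada and Gaïffas (2022) pay for the norms of the inputs and the weights. Chardon, Lerasle and Mourtada (2024) treat Gaussian and other regular inputs, at sample sizes that grow with the norm of the weights. For random label flips, on the other hand, the logarithm is necessary (Massart and Nédélec, 2006).

To our knowledge it has remained open which noise models admit a bound like (1). In particular, the distribution-free Hellinger rate of logistic and probit regression was known only to lie between $d/n$ and $d\log(n/d)/n$.

## 2 Our Contributions

The answer depends on one property of the link. Let $\Lambda=\log\frac{\sigma}{1-\sigma}\in[-\infty,\infty]$ be the log-odds, and let $I=\{u:0<\sigma(u)<1\}$. For $u\in I$ and $u'\in\mathbb R$, put
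$$\rho(u,u')=\min\{1,|\Lambda(u')-\Lambda(u)|\}.$$
For $\kappa\ge1$, we call the link *$\kappa$-balanced* if
$$\rho(u,u+t)\le\kappa\,\rho(u,u-t)\qquad\text{for all }u\in I,\ t\in\mathbb R, \tag{3}$$
and *balanced* if this holds for some $\kappa$. Thus, wherever the label is uncertain, steps of equal length in the two directions have comparable effects. This is a truncated form of the quasisymmetry condition of Beurling and Ahlfors (1956).

The logistic link and the noiseless step are $1$-balanced. If $\sigma$ and $1-\sigma$ are log-concave, then $\sigma$ is $3$-balanced. This covers the distribution function of every log-concave density, including the probit link. Cauchy and Student links are also balanced (Appendix B). The link for random label flips is not.

### 2.1 The distribution-free rate of logistic and probit regression

For every balanced link we remove the logarithm from (2). We construct a predictor $\hat p$ that satisfies, with probability at least $1-\delta$,
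$$H^2(\hat p,p^\star)\lesssim \inf_\theta H^2(p_\theta,p^\star)+\frac{d+\log(1/\delta)}{n}. \tag{4}$$
The constant depends only on $\kappa$, so a single constant serves all links with a concave log-likelihood. The inputs need not have any moments, and the weights are unrestricted.

### 2.2 A learning curve with noisy labels and an incorrect prior

For every balanced link, every input distribution and every pair of priors, the Gibbs learner satisfies
$$\mathbb E\,H^2(p_{\theta'},p_\theta)\lesssim\frac{d+\mathrm{KL}(\Pi^\star\Vert\Pi)}{n}. \tag{5}$$
The priors may be discrete or singular, and they may depend on $n$. Both terms are necessary (Proposition 11). By convexity, the same bound holds for the posterior predictive mean.

A bound on mistakes follows. If $L^\star$ is the Bayes error, then thresholding a predictor at $1/2$ gives excess error at most $6\sqrt{L^\star H^2}+8H^2$, by Lemma 9(b) and the Cauchy–Schwarz inequality.

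### 2.3 The links for which such bounds exist

If the link is not balanced, then $n$ times the worst-case learning curve tends to infinity, for every learner and already when $d=3$. Hence the following three statements about a link are equivalent:

- it is balanced;
- the Gibbs learner with a correct prior has learning curve $O(d/n)$, uniformly over priors and input distributions;
- the distribution-free minimax Hellinger risk is $O(d/n)$.

## 3 Our theorems for balanced links

Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences.

We first define the predictor. For $p\in[0,1]$ write $p[1]=p$ and $p[0]=1-p$. With the convention $0/0=0$, define, for a sample $S'$,
$$\psi_y(p,p')=\frac{p'[y]-p[y]}{p'[y]+p[y]},\qquad T(\theta,\theta')=\sum_{(x,y)\in S'}\psi_y\big(p_\theta(x),p_{\theta'}(x)\big).$$
Let $\hat\theta(S')$ minimize $\sup_{\theta'}T(\theta,\theta')$ over $\theta$ to within $1$. This follows the $\rho$-estimation principle of Baraud, Birgé and Sart (2017), with the test statistic studied by Suresh (2021).

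Let $m$ be the largest integer with $6(2^m-1)\le n$. Take disjoint blocks $S_{j,a}$ of $2^j$ examples each, for $1\le j\le m$ and $a\in\{1,2,3\}$. For $\alpha\in\{1,2,3\}^m$, let $S_\alpha$ be the union of the blocks $S_{j,a}$ with $a\ne\alpha_j$. This is a version of the subsampling scheme of Hanneke (2016). The predictor is
$$\hat p(x)=\operatorname*{median}_{\alpha}\ p_{\hat\theta(S_\alpha)}(x).$$

**Theorem 1 (distribution-free rate).** *For any $\kappa$-balanced link, for any $n,d\ge1$, for any distribution on $\mathbb R^d\times\{0,1\}$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$H^2(\hat p,p^\star)\le C\left(\inf_{\theta}H^2(p_\theta,p^\star)+\frac{d+\log(1/\delta)}{n}\right).$$

The proof is in Appendix D. We state the Bayesian consequence for an arbitrary stochastic kernel $Q$ from samples to weights, so that it also covers approximate posteriors. The choice $Q_S=\Pi_S$ gives (5).

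**Theorem 2 (learning curves).** *Let the link be $\kappa$-balanced, let $D$ be arbitrary, and let $\Pi^\star\ll\Pi$. Draw $\theta\sim\Pi^\star$, and then draw $S$ with $p^\star=p_\theta$. Write $L_\theta(\theta')=H^2(p_{\theta'},p_\theta)$, and write $Q_S[L_\theta]$ for its average under $Q_S$. For any kernel $Q$,*
$$\mathbb E\,Q_S[L_\theta]\le \frac Cn\Big(d+\mathrm{KL}(\Pi^\star\Vert\Pi)+\mathbb E\,\mathrm{KL}(Q_S\Vert\Pi_S)\Big).$$
*Moreover, with probability at least $1-\delta$ over $(\theta,S)$,*
$$Q_S[L_\theta]\le \frac Cn\Big(d+\log_+\frac{d\Pi^\star}{d\Pi}(\theta)+\mathrm{KL}(Q_S\Vert\Pi_S)+\log\frac1\delta\Big).$$

**Proof.** Let $C_1$ be the constant of Theorem 1. Since $\hat p$ does not depend on $\delta$, integrating the tail bound gives, for each fixed true $\theta$,
$$\mathbb E\exp\big(nH^2(\hat p,p_\theta)/(2C_1)\big)\le 2e^{d/2}.$$
Consider the reference law under which $\theta\sim\Pi$, the sample is drawn with $p^\star=p_\theta$, and $\theta'\sim\Pi_S$. Under this law, $(\theta,S)$ and $(\theta',S)$ have the same distribution. Put $f=nL_\theta(\theta')/(8C_1)$. The triangle inequality gives
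$$L_\theta(\theta')\le2H^2(\hat p,p_\theta)+2H^2(\hat p,p_{\theta'}).$$
By the Cauchy–Schwarz inequality, $\mathbb E\,e^f\le2e^{d/2}$ under the reference law.

The law with $\theta\sim\Pi^\star$ and $\theta'\sim Q_S$ has divergence $\mathrm{KL}(\Pi^\star\Vert\Pi)+\mathbb E\,\mathrm{KL}(Q_S\Vert\Pi_S)$ from the reference law. The Donsker–Varadhan inequality therefore gives the first claim.

For the second claim, apply fact (F6) of Appendix A to the data $(\theta,S)$, the data-dependent prior $\Pi_S$, and the function $f-\log\frac{d\Pi^\star}{d\Pi}(\theta)$. Its exponential moment is at most $2e^{d/2}$. ∎

**Theorem 3 (converse).** *Suppose that the link is not balanced. For every $M>0$ and all sufficiently large $n$, there are an input distribution on $\mathbb R^3$ and a finitely supported $\Pi^\star$ such that every learner has expected squared Hellinger loss at least $M/n$. This includes randomized learners that know both distributions.*

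The proof is in Appendix E.

The main new step behind Theorem 1 is a bound on a local Rademacher complexity. Call $F:[-\infty,\infty]\to\mathbb R$ *admissible* if $F(0)=0$, $F$ is $1$-Lipschitz on $\mathbb R$, and $F$ has total variation at most $1$. Such a function satisfies $|F(b)|\le\min\{1,|b|\}$.

**Proposition 4 (local complexity).** *Let the link be $\kappa$-balanced. For $1\le i\le n$, let $u_i\in I$, let $x_i\in\mathbb R^d$, and let $F_i$ be admissible. Put $u_i(v)=u_i+\langle x_i,v\rangle$ and*
$$\mathcal V_R=\Big\{v\in\mathbb R^d:\ \sum_i\rho(u_i,u_i(v))^2\le R\Big\}.$$
*Then, for independent uniform signs $\varepsilon_i$ and every $R>0$,*
$$\mathbb E\sup_{v\in\mathcal V_R}\sum_i\varepsilon_iF_i\big(\Lambda(u_i(v))-\Lambda(u_i)\big)\le C\sqrt{dR}.$$

Because of the truncation in $\rho$, the set $\mathcal V_R$ may be unbounded and nonconvex. Each of its points can have up to $R$ arbitrarily large coordinates, and counting the possible locations of these coordinates costs a logarithm. We avoid the count by using the uniform distribution on a random convex body as a prior. Its leave-one-out stability lets us reduce $R$ to $R/4$ at an information cost of $O(d)$. The proof is in Appendix C.

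## 4 Additional discussion and related literature

Opper and Haussler (1991) calculated learning curves of noisy perceptrons for specific symmetric distributions. Clarke and Barron (1990) treated fixed regular models asymptotically. Haussler and Opper (1997) and Kakade and Ng (2004) bounded cumulative logarithmic loss, which leaves a logarithmic factor after division by $n$.

Local entropy bounds remove the logarithm in many parametric problems (Birgé, 1983; Ghosal, Ghosh and van der Vaart, 2000). They do not do so uniformly here. If $D$ is uniform on $N$ points of a circle, the $N$ halfspaces that each cut off one point are equidistant. Logistic models with large weights approximate these halfspaces, so local packing numbers are unbounded even when $d=3$.

In classification, Hanneke (2016), building on Simon (2015), removed the logarithm for noiseless labels. Bousquet, Hanneke, Moran and Zhivotovskiy (2020) did so for the support vector machine. The noiseless case of Theorem 1 is therefore known. Asilis, Høgsgaard and Velegkas (2025) used voting schemes for agnostic problems with small error, and Mathiasen, Qian and Zhivotovskiy (2026) obtained the optimal agnostic excess error for every VC class. These results concern the predicted label and do not estimate conditional probabilities.

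Several ideas in our proofs come from earlier work. Counting by random sampling goes back to Clarkson and Shor (1989), and Haussler (1995) derived packing bounds from a leave-one-out inequality. Audibert and Bousquet (2007) combined changes of measure with chaining. We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015), and Appendix D.2 adapts Hanneke's induction. The comparison of a posterior draw with an arbitrary estimator is folklore. The converse extends the sparse construction of Massart and Nédélec (2006).

Our results have limitations. The constants are large, the predictor $\hat p$ need not belong to the model, and we do not give an efficient way to compute it. In Theorem 2 this predictor appears only in the analysis, but that theorem assumes that the learner uses the correct link.

## Broader Impact

This work is theoretical. It identifies when the amount of data needed to estimate class probabilities is controlled by the dimension alone, without a logarithmic overhead.

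## A Notation and quoted results

We write $|V|$ for the volume of a subset of $\mathbb R^d$ and $|J|$ for the size of a finite set.

We use the following observation about VC dimension. Assign to each point $\zeta$ of a set a vector $x_\zeta\in\mathbb R^d$ and an interval $I_\zeta$. Then the sets $\{\zeta:\langle x_\zeta,v\rangle\in I_\zeta\}$, indexed by $v\in\mathbb R^d$, have VC dimension $O(d)$, and so do their complements. Indeed, their traces on $N\ge d$ points are determined by the faces of an arrangement of at most $2N$ hyperplanes, and there are at most $(4eN/d)^d$ faces.

We also use six known results.

**(F1)** Consider a class of sets of VC dimension $O(d)$. On any $N$ points, $\mathbb E\sup_E|\sum_{i\in E}\varepsilon_i|\le C\sqrt{dN}$ (Devroye and Lugosi, 2001, Chapters 3–4). For $N$ i.i.d. points from $P$, with probability at least $1-e^{-z}$, every set $E$ in the class satisfies
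$$NP(E)\le2\,\#E+C\big(d\log(e+N/d)+z\big),$$
where $\#E$ counts the sample points in $E$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F2)** Let $Z=\sup_{a\in\mathcal A}\sum_i\varepsilon_ia_i$, where $\|a\|^2\le R$ on $\mathcal A$. Then $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+2\lambda^2R$ for $\lambda\ge0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7 and its proof).

**(F3)** If $W$ is uniform on a convex body and $x\neq0$, then $s\mapsto\mathbb P[\langle x,W\rangle>s]$ is log-concave (Prékopa, 1973).

**(F4)** For a Poisson process $\mathcal N$ with intensity $\mu$ and any $f\ge0$, Mecke's formula states that $\mathbb E\sum_{e\in\mathcal N}f(e,\mathcal N\setminus e)=\int\mathbb Ef(e,\mathcal N)\,\mu(de)$ (Last and Penrose, 2017, Chapter 4).

**(F5)** Let a sum of independent $[0,1]$-valued variables have mean $\mu$. By Chernoff's bounds, it exceeds $2\mu+z$ with probability at most $e^{-z}$, and it is below $\mu/2$ with probability at most $e^{-\mu/8}$.

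**(F6)** Let $Q^0$ and $Q$ be stochastic kernels, let $Z$ be random data, and let $\xi=\mathbb E\,Q^0_Z[e^{f(Z,\cdot)}]$. With probability at least $1-\delta$, we have $Q_Z[f(Z,\cdot)]\le\mathrm{KL}(Q_Z\Vert Q^0_Z)+\log(\xi/\delta)$ (Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor, 2020, Theorem 1(ii)).

## B Properties of balanced links

**Lemma 5 (examples).**

*(a) If $\sigma$ and $1-\sigma$ are log-concave, then $\sigma$ is $3$-balanced.*

*(b) If $I=\mathbb R$, $\Lambda'>0$, and $1/\Lambda'$ is $\gamma$-Lipschitz with $\gamma\ge1$, then $\sigma$ is $3\gamma$-balanced.*

**Proof.** (a) Exchanging the labels and reflecting the line reduces to the case $t>0$. Let $p=\sigma(u)$ and $b=\Lambda(u)-\Lambda(u-t)$. We may assume that $b\le1/3$. With $\epsilon=e^b-1$, we have $p/\sigma(u-t)=1+(1-p)\epsilon$. Log-concavity gives
$$\sigma(u+t)\le p^2/\sigma(u-t)=p+p(1-p)\epsilon.$$
Therefore
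$$\Lambda(u+t)-\Lambda(u)\le\log\frac{1+(1-p)\epsilon}{1-p\epsilon}\le\log\frac1{1-\epsilon}\le2b.$$

(b) Put $y=\gamma\Lambda'(u)|t|$. Integrating the Lipschitz bound shows that both increments $|\Lambda(u\pm t)-\Lambda(u)|$ are at least $\gamma^{-1}\log(1+y)$. If $y<1$, both are at most $-\gamma^{-1}\log(1-y)$. For $y\le1/2$ their ratio is at most $2$. For $y>1/2$ both exceed $1/(3\gamma)$. ∎

Part (b) applies to Cauchy and Student links, because $(1/\Lambda')'=1-2\sigma-\sigma(1-\sigma)\sigma''/(\sigma')^2$ is bounded for them.

For the rest of Appendices B–D the link is $\kappa$-balanced, and $\beta=(1+\kappa)^4$. For $u\in I$, define the nondecreasing function
$$G_u(a)=\min\{1,\Lambda(u+2a)-\Lambda(u-2a)\}^2,\qquad a\ge0.$$

**Lemma 6 (scaling).**

*(a) We have $G_u(|t|)\le\beta\rho(u,u+t)^2$, $G_u(2a)\le\beta G_u(a)$, and $G_u(0+)=0$.*

*(b) For every $\eta\in(0,1)$ there is $K=K(\eta,\kappa)\ge2$ with the following property. If $G_u(a)<1$, $|t|\le a$ and $|s|\le a/K$, then $\rho(u+t+s,u+t)^2\le\eta G_u(a)$.*

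**Proof.** (a) Let $r=\rho(u,u+t)$. The first claim is trivial if $\kappa^2r\ge1$. Otherwise apply (3) at $u$, and then at $u+t$ and $u-t$. The increments of $\Lambda$ between consecutive points of $u-2t,\,u-t,\,u,\,u+t,\,u+2t$ are at most $\kappa^2r,\,\kappa r,\,r,\,\kappa r$ in absolute value. These sum to $(1+\kappa)^2r$, which proves the first claim. Taking $t=2a$ gives the second. Letting $t\downarrow0$ gives the third, by right-continuity.

(b) The interval $[u-2a,u+2a]$ lies in $I$, and the increment of $\Lambda$ on it is $\sqrt{G_u(a)}<1$. By (3), each half of any subinterval carries at most a fraction $\kappa/(1+\kappa)$ of that subinterval's increment. Take $K=2^k$ with $k\ge1$. The segment between $u+t$ and $u+t+s$ is covered by two dyadic subintervals of generation $k$. Its increment is thus at most $2(\kappa/(1+\kappa))^k\sqrt{G_u(a)}$, and it remains to choose $k$ large enough. ∎

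## C Proof of the local complexity bound

We begin with a stability property of uniform distributions. A *slab* is a set $\{w:|\langle x,w\rangle|\le b\}$ or $\{w:|\langle x,w\rangle|<b\}$, with $b\in(0,\infty]$.

**Lemma 7 (leave-one-out volumes).** *Let $V$ be the intersection of a centered ball in $\mathbb R^d$ with finitely many slabs. Let $V_{-e}$ be the same intersection with slab $e$ omitted. Then*
$$\sum_e\Big(1-\frac{|V|}{|V_{-e}|}\Big)\le d.$$

**Proof.** Let $q_e<1$ be the summand. Suppose that $q_e>0$, and let $x,b$ define slab $e$. For $W$ uniform on $V_{-e}$, symmetry and (F3) show that $s\mapsto\mathbb P[|\langle x,W\rangle|>s]$ is log-concave on $[0,\infty)$. It equals $1$ at $0$ and $q_e$ at $b$, so it is at most $q_e^{1+\epsilon}$ at $(1+\epsilon)b$.

For $0<\epsilon\le1$, the set $\{w\in V_{-e}:b<|\langle x,w\rangle|<(1+\epsilon)b\}$ therefore has volume at least
$$|V_{-e}|\,(q_e-q_e^{1+\epsilon})=|V|\,q_e\,\frac{1-q_e^\epsilon}{1-q_e}\ge|V|\,\epsilon q_e .$$
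These sets are disjoint, since the points of each one violate only the corresponding slab. They all lie in $(1+\epsilon)V\setminus V$. Hence $\epsilon\sum_eq_e\le(1+\epsilon)^d-1$, and we let $\epsilon\downarrow0$. ∎

We now use the notation of Proposition 4. Let $c\in\mathbb R^d$ and $J\subseteq\{1,\dots,n\}$. We say that $(c,J)$ *covers* $v$ if
$$|J|\le C_0R,\qquad u_i(c)\in I\ \text{ for } i\notin J,\qquad \sum_{i\notin J}\rho(u_i(c),u_i(v))^2\le R/4 .$$
The constant $C_0=C_0(\kappa)$ is fixed in the next proof.

**Lemma 8 (random cover).** *For any finite $\mathcal V\subseteq\mathcal V_R$, there is a random pair $(c,J)$ that covers each $v\in\mathcal V$ with probability at least $e^{-Cd}$.*

**Proof.** Put
$$g_i(w)=G_{u_i}(|\langle x_i,w\rangle|),\qquad R'=\beta R,\qquad \eta=\frac1{96\beta},\qquad \tau=\frac d{\eta R'},$$
and take $K$ from Lemma 6(b). By Lemma 6(a), $\sum_ig_i(v)\le R'$ for all $v\in\mathcal V$.

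*The prior.* Let $\Omega$ be a centered ball containing $\mathcal V$. Let $\mathcal N$ be a Poisson process on $\{1,\dots,n\}\times(0,1)$, with rate $\tau$ on each copy of $(0,1)$. Set
$$V=\{w\in\Omega:\ g_i(w)\le s\text{ for all }(i,s)\in\mathcal N\}.$$
Each constraint is a slab, because $G_{u_i}$ is nondecreasing and $G_{u_i}(0+)=0$. Draw $c$ uniformly from $2V$, and let $J=J_1\cup J_2$, where
$$J_1=\big\{i:\ |\{w\in V:g_i(w)>\tfrac12\}|>\eta|V|\big\},\qquad J_2=\{i:\ g_i(2c)>\tfrac12\}.$$
If $i\notin J_2$, then $g_i(c)<1$, and so $u_i(c)\in I$.

*Change of measure.* Fix $v\in\mathcal V$. Define a second law of $(\mathcal N,c)$ by conditioning $\mathcal N$ on $v\in V$, drawing $W$ uniformly from $V$, and putting $c=v+W/K$. The conditioning event has probability $\exp(-\tau\sum_ig_i(v))\ge e^{-d/\eta}$, and on it $v+V/K\subseteq2V$. The second law thus has density at most $e^{d/\eta}(2K)^d$ with respect to the first. It suffices to show that, under the second law, $v$ is covered with probability at least $1/2$.

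Under that law, $\mathcal N$ is Poisson on $\{(i,s):s\ge g_i(v)\}$. By (F4) and Lemma 7,
$$\tau\,\mathbb E\sum_i\big(g_i(W)-g_i(v)\big)_+=\mathbb E\sum_{e\in\mathcal N}\Big(1-\frac{|V|}{|V_{-e}|}\Big)\le d.$$
Writing $m_i=\max\{g_i(v),g_i(W)\}$, we obtain
$$\mathbb E\sum_i(m_i-g_i(v))\le\eta R',\qquad \mathbb E\sum_im_i\le2R'. \tag{6}$$

*Bounding $|J|$.* Markov's inequality and (6) give $\mathbb E|J_1|\le4R'/\eta$. Lemma 6(a), applied twice, gives $g_i(2c)\le\beta^2m_i$, so $\mathbb E|J_2|\le4\beta^2R'$. With $C_0=16\beta(\eta^{-1}+\beta^2)$, we have $|J|\le C_0R$ with probability at least $3/4$.

*Bounding the remaining sum.* Every index $i\notin J$ is of at least one of the following three kinds.

1. $m_i<1$. Lemma 6(b), with $a=\max\{|\langle x_i,v\rangle|,|\langle x_i,W\rangle|\}$, bounds its term by $\eta m_i$. The expected total is at most $2\eta R'$.

2. $m_i=1$ and $g_i(v)\le1/2$. By (6), the expected number of these indices is at most $2\eta R'$.

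3. $g_i(v)>1/2$. At most $2R'$ indices satisfy this inequality. If also $g_i(W)\le1/2$, then $|\langle x_i,W\rangle|<|\langle x_i,v\rangle|$. Since $K\ge2$, this gives $|\langle x_i,2c\rangle|\ge|\langle x_i,v\rangle|$, so $i\in J_2$. Consequently
$$\mathbb P[i\notin J]\le\mathbb P[i\notin J_1,\ g_i(W)>1/2]\le\eta .$$
The expected number of these indices outside $J$ is at most $2\eta R'$.

Each term is at most $1$, so the sum has expectation at most $6\eta R'=R/16$. It is at most $R/4$ with probability at least $3/4$, which finishes the proof. ∎

**Proof of Proposition 4.** Let $Z(v)$ be the sum in the statement. There are finitely many sign vectors, so it suffices to treat finite sets $\mathcal V\subseteq\mathcal V_R$. Let $M(R)$ be the supremum of $\mathbb E\max_{\mathcal V}Z$ over all such sets and all choices of at most $n$ triples $(u_i,x_i,F_i)$. The coefficient vector of $Z(v)$ has squared norm at most $R$, so $M(R)\le\sqrt{nR}$.

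Fix a pair $\omega=(c,J)$ that covers some point of $\mathcal V$. Let $Z_\omega$ be the maximum of $Z$ over the points that it covers. We claim that
$$\mathbb EZ_\omega\le C\sqrt{dR}+M(R/4). \tag{7}$$

For $i\in J$, the $i$th coefficient is a function of $\langle x_i,v\rangle$ with total variation at most $1$. Up to an additive constant, it is a difference of two nondecreasing $[0,1]$-valued functions. Write each such function as $f_i(t)=\int_0^1\mathbf 1\{f_i(t)>s\}\,ds$, and apply (F1) for each $s$. The indices in $J$ then contribute at most $C\sqrt{d|J|}\le C\sqrt{dR}$.

For $i\notin J$, the number $b_i=\Lambda(u_i(c))-\Lambda(u_i)$ is finite, and $\tilde F_i(b)=F_i(b_i+b)-F_i(b_i)$ is admissible. The constants $F_i(b_i)$ contribute zero in expectation. What remains is a process of the same form, with base points $u_i(c)$, functions $\tilde F_i$, and variable $v-c$. By the definition of covering, it contributes at most $M(R/4)$. This proves (7).

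Now draw $\omega$ as in Lemma 8, independently of the signs, and set $Z_\omega=-\infty$ if it covers no point. For every sign vector and every $\lambda>0$,
$$\exp\big(\lambda\max_{\mathcal V}Z\big)\le e^{Cd}\,\mathbb E_\omega e^{\lambda Z_\omega}.$$
Jensen's inequality, (F2) and (7) give
$$\lambda\,\mathbb E\max_{\mathcal V}Z\le Cd+\lambda\big(C\sqrt{dR}+M(R/4)\big)+2\lambda^2R.$$
Choosing $\lambda=\sqrt{d/R}$ yields $M(R)\le C\sqrt{dR}+M(R/4)$. Since $M(4^{-k}R)\to0$, iterating gives $M(R)\le2C\sqrt{dR}$. ∎

## D Proof of the distribution-free rate

### D.1 The loss on the training inputs

For $p,p'\in[0,1]$, let $a=\psi_1(p,p')-\psi_0(p,p')$ and $\Delta=\Delta(p,p')=(p'-p)a$. Both vanish if $p=p'$. Otherwise
$$a=\frac{2(p'-p)}{(p+p')(2-p-p')},\qquad \Delta=\sum_y\frac{(p'[y]-p[y])^2}{p'[y]+p[y]} .$$
Direct calculation gives
$$2\mathsf h^2(p,p')\le\Delta\le4\mathsf h^2(p,p'),\qquad \psi_y(p,p')=-\tfrac12\Delta+(y-p)a. \tag{8}$$

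**Lemma 9 (scalar bounds).** *Let $\nu=p(1-p)$.*

*(a) $|a|\le2$ and $\nu a^2\le2\Delta$.*

*(b) $|p'-p|\le\sqrt{2\nu\Delta}+\Delta$.*

*(c) Suppose that $0<p<1$, and let $b$ be the log-odds of $p'$ minus that of $p$. Then $a$ is a nondecreasing $\frac12$-Lipschitz function of $b$, and $\nu\min\{1,|b|\}^2\le16\Delta$.*

**Proof.** Let $A=(p+p')(2-p-p')$.

(a) This follows from $|\psi_y|\le1$, $\nu\le A$ and $Aa^2=2\Delta$.

(b) We have $A\le4\nu+2|p'-p|$. Hence $(p'-p)^2=A\Delta/2\le2\nu\Delta+|p'-p|\Delta$, and we solve this quadratic inequality.

(c) Since $\psi_y=\tanh(\frac12\log(p'[y]/p[y]))$, the derivative of $a$ in $b$ lies between $0$ and $\frac12(1-p')+\frac12p'=\frac12$. Next, $\Delta$ increases as $b$ moves away from $0$, so it suffices to prove the last claim for $|b|\le1$. There $dp'/db\ge\nu e^{-|b|}$, which gives $|p'-p|\ge\nu|b|/2$. Also $A\le2(1+e)\nu\le8\nu$. Thus $\Delta=2(p'-p)^2/A\ge\nu b^2/16$. ∎

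**Lemma 10 (fixed inputs).** *Fix inputs $x_i$ and a vector $\bar\theta$. Let the labels $Y_i$ be independent with means $\pi_i$, and let $\hat\theta$ be computed from this sample. For $z>0$, with probability at least $1-2e^{-z}$,*
$$\sum_i\mathsf h^2(p_{\hat\theta}(x_i),\pi_i)\le C\Big(\sum_i\mathsf h^2(p_{\bar\theta}(x_i),\pi_i)+d+z\Big).$$

**Proof.** Put $u_i=\langle\bar\theta,x_i\rangle$, $\bar p_i=\sigma(u_i)$ and $\nu_i=\bar p_i(1-\bar p_i)$. Let $B_i=\Delta(\bar p_i,\pi_i)$ and $B=\sum_iB_i$. Let $a_i(\theta)$ and $\Delta_i(\theta)$ refer to the pair $(\bar p_i,p_\theta(x_i))$, and put $\Delta(\theta)=\sum_i\Delta_i(\theta)$.

By Lemma 9(a,b),
$$|\pi_i-\bar p_i|\,|a_i|\le2\sqrt{B_i\Delta_i}+2B_i\le\Delta_i/4+6B_i.$$
With (8), this gives
$$T(\bar\theta,\theta)\le-\tfrac14\Delta(\theta)+6B+\sum_i(Y_i-\pi_i)a_i(\theta). \tag{9}$$
Let $\xi_i$ indicate that $Y_i$ takes its less likely value, with ties broken arbitrarily, and let $r_i=\mathbb E\xi_i$. Then $Y_i-\pi_i=s_i(\xi_i-r_i)$ for a fixed sign $s_i$. Lemma 9(b) gives
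$$r_i\le2\nu_i+|\pi_i-\bar p_i|\le3\nu_i+2B_i. \tag{10}$$

*Indices with $u_i\notin I$.* Here $\nu_i=0$. These indices contribute at most $2\sum_{u_i\notin I}(\xi_i+r_i)$ to the sum in (9). By (10) and (F5), this is at most $12B+2z$ with probability at least $1-e^{-z}$.

*Indices with $u_i\in I$.* Sums in this step run over these indices. Put $\rho_i(\theta)=\rho(u_i,\langle\theta,x_i\rangle)$ and $\gamma=1/768$. By (10) and Lemma 9(c),
$$2\gamma\sum_ir_i\rho_i^2\le\Delta(\theta)/8+B. \tag{11}$$
With $f_i=s_ia_i+\gamma\rho_i^2$, define
$$Z=\sup_\theta\sum_i\big[(Y_i-\pi_i)a_i-2\gamma r_i\rho_i^2\big]=\sup_\theta\sum_i\big[(\xi_i-r_i)f_i-\gamma(\xi_i+r_i)\rho_i^2\big].$$

We bound $\mathbb Ee^{\lambda Z}$ for $\lambda>0$. By Jensen's inequality we may replace each $r_i$ in the last expression by an independent copy $\xi_i'$ of $\xi_i$. Terms with $\xi_i=\xi_i'$ are then nonpositive and can be dropped. Condition on the set of remaining indices. Their terms are $\varepsilon_if_i-\gamma\rho_i^2$, with independent uniform signs $\varepsilon_i$.

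By Lemma 9, $f_i/5$ is an admissible function of $\Lambda(\langle\theta,x_i\rangle)-\Lambda(u_i)$. Partition the values of $\theta$ according to the integer $R\ge1$ for which the sum of $\rho_i^2$ over the remaining indices lies in $[R-1,R)$. Proposition 4 and (F2) give
$$\mathbb Ee^{\lambda Z}\le\sum_{R\ge1}\exp\big(\lambda C\sqrt{dR}+50\lambda^2R-\lambda\gamma(R-1)\big).$$
Take $\lambda=\gamma/200$ and use $C\sqrt{dR}\le\gamma R/4+C^2d/\gamma$. The series is then at most $e^{Cd}$. Thus $Z\le C(d+z)$ with probability at least $1-e^{-z}$.

*Conclusion.* On the two events, (9) and (11) show that, with $\Gamma=C(B+d+z)$,
$$T(\bar\theta,\theta)\le\Gamma-\Delta(\theta)/8\qquad\text{for all }\theta.$$
In particular $\sup_\theta T(\bar\theta,\theta)\le\Gamma$, so the definition of $\hat\theta$ gives $T(\hat\theta,\bar\theta)\le\Gamma+1$. Since $T$ is antisymmetric, $\Delta(\hat\theta)\le8(2\Gamma+1)$. The lemma follows from (8) and the triangle inequality for $\mathsf h$. ∎

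### D.2 From the training inputs to the population

**Proof of Theorem 1.** For the analysis, attach to each example an independent variable $U_i$, uniform on $(0,1)$. Let $P$ be the law of $(X_i,U_i)$. For a predictor $p$, define
$$E(p)=\{(x,s):\ s<\mathsf h^2(p(x),p^\star(x))\},$$
so that $P(E(p))=H^2(p,p^\star)$. The function $\mathsf h^2(\cdot,p^\star(x))$ increases away from $p^\star(x)$ on each side. This has two consequences. First, the sets $E(p_\theta)$ have VC dimension $O(d)$, by Appendix A. Second, each point of $E(\hat p)$ lies in at least half of the sets $E(p_{\hat\theta(S_\alpha)})$.

*Discarding bad voters.* Let $H_\star^2=\inf_\theta H^2(p_\theta,p^\star)$, and choose $\bar\theta$ that attains this infimum to within $1/n$. For each $\alpha$, apply (F5) to the losses of $\bar\theta$ on $S_\alpha$, then Lemma 10 given the inputs, and then (F5) to the variables $U_i$ given the sample. This yields a number
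$$k=C\big(nH_\star^2+d+\log(1/\delta)\big)$$
such that, with probability at least $1-\delta/20$, at most $k$ points $(X_i,U_i)$ of $S_\alpha$ lie in $E(p_{\hat\theta(S_\alpha)})$.

Call $\alpha$ *bad* if this fails. Put $E_\alpha=\emptyset$ if $\alpha$ is bad, and $E_\alpha=E(p_{\hat\theta(S_\alpha)})$ otherwise. Then $E_\alpha$ depends only on the points of $S_\alpha$, and always contains at most $k$ of them. By Markov's inequality, with probability at least $1-\delta/2$, at most a tenth of the indices are bad. On that event, each point of $E(\hat p)$ lies in at least two fifths of the sets $E_\alpha$.

*A localized VC bound.* Fix a measurable set $A$ and $z\ge1$, and draw $N$ points from $P$. With probability at least $1-3e^{-z}$, every $E=E(p_\theta)$ satisfies
$$NP(A\cap E)\le C_2\Big(\#E+d\log\big(e+NP(A)/d\big)+z\Big), \tag{12}$$
for an absolute constant $C_2$. This is trivial if $NP(A)\le8z$. Otherwise (F5) shows that, with probability at least $1-2e^{-z}$, the number of points in $A$ lies between $NP(A)/2$ and $3NP(A)$. Applying (F1) to these points and to $P(\cdot\mid A)$ gives (12).

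*Induction.* A *group of level $j$* consists of the $3^j$ indices $\alpha$ with given values of $\alpha_{j+1},\dots,\alpha_m$. Its *error region* $A$ is the set of points that lie in at least two fifths of its sets $E_\alpha$. We claim that there is an absolute constant $C_3\ge1$ such that, for each group of level $j$ and each $z\ge1$,
$$2^jP(A)\le C_3(k+d+z)\quad\text{with probability at least }1-e^{-z}. \tag{13}$$

This is trivial for $j=0$. For $j\ge1$, split the group according to $\alpha_j=a$, and let $A_1,A_2,A_3$ be the error regions of the three subgroups. A point of $A$ lies in some $A_a$. It also lies in at least a fraction $(6/5-1)/2=1/10$ of the sets of the other two subgroups. Therefore
$$P(A)\le10\sum_{a=1}^3\ \max_{\alpha:\,\alpha_j\ne a}P(A_a\cap E_\alpha).$$

The set $A_a$ is independent of the block $S_{j,a}$. If $\alpha_j\ne a$, then $E_\alpha$ contains at most $k$ points of that block. For each $a$, apply the induction hypothesis to $A_a$, and apply (12) to $A_a$ and $S_{j,a}$, both with $z+3$ in place of $z$. The total failure probability is at most $12e^{-z-3}\le e^{-z}$. Writing $y=k+d+z\ge2$, we obtain
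$$2^jP(A)\le30C_2\big(3y+d\log(e+6C_3y/d)\big)\le30C_2\big(4+\log(9C_3)\big)y.$$
This is at most $C_3y$ if $C_3$ is large enough, which proves (13).

Finally, apply (13) with $j=m$ and $z=1+\log(1/\delta)$. With probability at least $1-\delta$, both (13) and $E(\hat p)\subseteq A$ hold. Since $2^m>n/12$, the theorem follows. ∎

## E Proofs of the lower bounds

### E.1 Links that are not balanced

**Proof of Theorem 3.** For $p_0\in(0,1)$, write $\nu_0=p_0(1-p_0)$ and $\chi^2(p)=(p-p_0)^2/\nu_0$. For Bernoulli distributions, $2\mathsf h^2(p,p_0)\le\mathrm{KL}(p\Vert p_0)\le\chi^2(p)$.

Replacing $\sigma(u)$ by $1-\sigma(-u)$ gives an equivalent statistical problem, and this proof does not use right-continuity. We show that there is a constant $C_\sigma$ with the following property. For every integer $N\ge16$, possibly after this replacement, there are $p_0\in(0,1)$ and $u_1<u_2<u_3$ such that $h_0=\mathsf h(\sigma(u_3),p_0)>0$ and
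$$u_3-u_2\le\frac{u_3-u_1}{N^2},\qquad \chi^2(\sigma(u_3))\le C_\sigma h_0^2,\qquad \sup_{u\in[u_1,u_2]}\chi^2(\sigma(u))\le\frac{h_0^2}N. \tag{14}$$

*The link has a jump at $u_0$.* A jump from $0$ to $1$ would make the link balanced. So we may assume that $p_0=\sigma(u_0-)\in(0,1)$. For every $u_3>u_0$ we have $h_0\ge\mathsf h(\sigma(u_0+),p_0)>0$, and the second condition holds with $C_\sigma=2/\nu_0$. Choose $u_1<u_0$ close enough to $u_0$ for the third condition to hold on $[u_1,u_0)$. Then choose $u_2<u_0<u_3$ close enough to $u_0$ for the first.

*The link is continuous.* Let $L=N^2$ and $A=64\sqrt N$. Since (3) fails for $\kappa=A^L$, we may assume that $\rho(u,u+t)>A^L\rho(u,u-t)$ for some $u\in I$ and $t>0$. If $\Lambda(u+t)-\Lambda(u)>1$, reduce $t$ until this increment equals $1$, which preserves the inequality.

Put $b_j=\Lambda(u+jt/L)-\Lambda(u-t)$ for $0\le j\le L$. Then $A^Lb_0<b_L\le2$, so $b_{j+1}>Ab_j$ for some $j$. Take
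$$u_1=u-t,\qquad u_2=u+jt/L,\qquad u_3=u_2+t/L,\qquad p_0=\sigma(u_1).$$
Suppose that the log-odds of $p$ exceeds that of $p_0$ by $b\in[0,2]$. Then $p-p_0\le\nu_0(e^b-1)\le4\nu_0b$, so $\chi^2(p)\le16\nu_0b^2$. By Lemma 9(c) and (8), $\mathsf h^2(p,p_0)\ge\nu_0b^2/256$. These two bounds give (14) with $C_\sigma=4096$.

*The construction.* Let $\phi_i=2\pi i/N$ and $x_i=(\cos\phi_i,\sin\phi_i,1)$ for $1\le i\le N$. Choose $\theta_1,\dots,\theta_N\in\mathbb R^3$ so that
$$\langle\theta_j,x_i\rangle=u_3-(u_3-u_1)\,\frac{1-\cos(\phi_i-\phi_j)}2 .$$
This equals $u_3$ when $i=j$. Otherwise it lies in $[u_1,u_2]$, because $\sin^2(\pi/N)\ge N^{-2}$. Let $\Pi^\star$ be uniform on these $N$ vectors. Let $D$ put mass
$$q=\frac{\log N}{4n(C_\sigma+1)h_0^2}$$
on each $x_i$, and the remaining mass on the origin. This is possible for all large $n$.

Consider the reference sample law with label probability $p_0$ at every $x_i$ and $\sigma(0)$ at the origin. By (14), the sample law under each $\theta_j$ has divergence at most $nq(C_\sigma+1)h_0^2=\frac14\log N$ from it. By Fano's inequality, every estimator of $j$ errs with probability at least $1/2$.

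For $j\ne j'$, the inputs $x_j$ and $x_{j'}$ give
$$H^2(p_{\theta_j},p_{\theta_{j'}})\ge2qh_0^2\big(1-(2N)^{-1/2}\big)^2\ge qh_0^2.$$
Decoding a learner's output to the nearest $p_{\theta_j}$ shows that its expected loss is at least
$$\frac{qh_0^2}8=\frac{\log N}{32(C_\sigma+1)n}.$$
Since $N$ is arbitrary, the theorem follows. ∎

### E.2 The two terms of the learning curve

**Proposition 11.** *Suppose that $\sigma$ takes two distinct values in $(0,1)$. There is $c=c(\sigma)>0$ such that the following hold.*

*(a) For $d\le n$, there are an input distribution and a correct prior under which every learner has expected loss at least $cd/n$.*

*(b) For $1\le r\le n$ and $d=1$, there are an input distribution and priors with $\mathrm{KL}(\Pi^\star\Vert\Pi)=r$ under which the Gibbs learner has expected loss at least $cr/n$.*

**Proof.** Let the two values be $\sigma(u_0)$ and $\sigma(u_1)$, and let $h_0$ be their Hellinger distance.

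(a) Take the uniform prior on $\{u_0,u_1\}^d$. Put mass $1/(2n)$ on each standard basis vector and the rest on the origin. Each basis vector is unobserved with probability at least $1/2$. In that case, any prediction there has expected loss at least $h_0^2/4$. The total is at least $dh_0^2/(16n)$.

(b) Let $\Pi^\star$ be the point mass at $u_0$. Let $\Pi$ put mass $e^{-r}$ on $u_0$ and the rest on $u_1$. Let $\gamma\ge1$ bound the absolute log-likelihood ratio between the two label distributions. Put mass $r/(4\gamma n)$ on the input $1$ and the rest on $0$.

By Markov's inequality, with probability at least $1/2$ the input $1$ appears at most $r/(2\gamma)$ times. The posterior odds of $u_1$ are then at least $(e^r-1)e^{-r/2}\ge1$. The Gibbs learner thus selects $u_1$ with probability at least $1/4$, and its expected loss is at least $rh_0^2/(16\gamma n)$. ∎
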